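# Unsplittable Flow with Large Demands in Undirected and Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unsplittable flow problem (UFP) when demands may exceed edge capacities. The graph has $n$ vertices and $m$ edges. We write $L=\lceil\log(2+d_{max}/u_{min})\rceil$ and assume $L\le n$. Azar and Regev obtained the approximation ratio $O(\sqrt m\,L)$ by dividing the requests into $O(L)$ demand classes and serving only one class. We ask how much this strategy really loses, in particular as a function of $n$.

We first show that their greedy routine already achieves $O(\sqrt{mL})$. For undirected graphs we give a randomized $\tilde O(\sqrt{nL})$ approximation, where $\tilde O$ hides factors polylogarithmic in the numbers of edges and requests. Both ratios nearly match known hardness results. Our main result is a randomized $\tilde O(\sqrt n\,L^{3/4})$ approximation for directed acyclic graphs. The exponent $3/4$ is exact for single-class solutions compared with the fractional optimum. When $d_{max}/u_{min}$ is polynomial in $n$, both graph families thus admit the ratio $\tilde O(\sqrt n)$, which was previously known under the no-bottleneck assumption.

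## 1 Introduction

An instance of the UFP consists of a graph $G$ with edge capacities $u(e)$ and $l$ requests. Request $j$ has terminals $s_j,t_j$, a demand $d_j$ and a profit $r_j$. We must choose requests of maximum total profit and route each on one path within the capacities. The *no-bottleneck assumption* says that the largest demand $d_{max}$ is at most the smallest capacity $u_{min}$. The problem without it is called the *extended* UFP. Throughout, $L=\lceil\log(2+d_{max}/u_{min})\rceil$, and we assume $L\le n$.

**Previous results:** Under the no-bottleneck assumption, Baveja and Srinivasan [3] gave an $O(\sqrt m)$ approximation. Chekuri, Khanna and Shepherd [6] obtained $O(\sqrt n)$ for undirected and acyclic graphs. In directed graphs, a ratio of $m^{1/2-\epsilon}$ is NP-hard to achieve [8].

For the extended UFP, Azar and Regev [2] gave an $O(\sqrt m\,L)$ approximation and proved hardness $m^{1/2-\epsilon}\sqrt L$ in directed graphs. Shepherd and Vetta [12] proved the same hardness for undirected graphs with a single sink. They asked whether the gap between $L$ and $\sqrt L$ can be closed, and whether $\sqrt m$ can be replaced by $\sqrt n$.

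Their result also explains why the second question is difficult. The algorithm of [6] finds a vertex carrying much fractional flow and rounds that flow as a single-sink problem, at constant loss. Without the no-bottleneck assumption, the single-sink problem is itself hard to approximate within $n^{1/2-\epsilon}$, even for almost equal demands [12].

**Our results:** The algorithm of [2] returns requests from a single demand class. We determine how well this can be done, and the answer depends on the kind of graph.

- All graphs: a combinatorial, strongly polynomial $O(\sqrt{mL})$ approximation. This needs only a new analysis of the routine in [2].
- Undirected graphs: a randomized $\tilde O(\sqrt{nL})$ approximation. By [12], this is optimal up to a factor $n^\epsilon$ unless $P=NP$.
- Acyclic graphs: a randomized $\tilde O(\sqrt n\,L^{3/4})$ approximation relative to the fractional optimum. There are instances on which every single-class solution is a factor $\Omega(\sqrt n\,L^{3/4})$ below that optimum.

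This answers the first question of [12], and the second for the two graph families of [6]. We prove no bound in terms of $n$ for directed graphs with cycles. The $L^{3/4}$ lower bound limits the single-class strategy and is not a hardness result.

**Techniques:** In an acyclic graph we sample requests and repair each collision by a detour. The detours run along paths prepared in advance from the edges of larger requests. A detour is assigned to whichever of the two colliding requests it meets first, so it cannot collide with either again. A Szemerédi–Trotter-type bound [13] then supplies a class in which few vertices matter.

Several ingredients come from elsewhere. Counting last intersections of paths is familiar from distance and reachability preservers [1, 7]. Paths that cannot be bypassed using earlier paths were studied by Bodwin, Hoppenworth and Trabelsi [4], and ordering lines by slope follows the constructions in [4, 7]. We also use expander decomposition [9], and the idea that minimum degree makes nontrivial cuts large in a simple expander [10].

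## 2 Notation

We assume that $G$ has no isolated vertices and that each request can be routed by itself. Logarithms are to base 2. Let $N=m+l$, and let $\tilde O$ hide powers of $\log N$. The largest profit is $r_{max}$.

As in [2], the class $T_1$ contains the requests with $d_j\le u_{min}/2$. For $i>1$, the class $T_i$ contains those with $2^{i-3}u_{min}<d_j\le 2^{i-2}u_{min}$. At most $L+2$ classes are nonempty. A solution is *single-class* if its requests all lie in one $T_i$.

Let $OPT$ be the optimal profit. Let $LP\ge OPT$ be the optimum when each request $j$ may be accepted fractionally and split among paths whose edges all have capacity at least $d_j$. It is computable in polynomial time.

An *ordered system* is a sequence of paths $P_1,\dots,P_p$ in a multigraph. It has *congestion* $c$ if every edge lies on at most $c$ of them. A *solution* of the system is a set of indices $j$ with edge-disjoint routes, where the route of $j$ joins the ends of $P_j$ and lies in $P_1\cup\dots\cup P_j$. The following lemma reduces the UFP to such systems.

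**Lemma 2.1** *In polynomial time, with probability at least $1/2$, one can find either a single-class solution of profit $LP/\tilde O(1)$, or ordered systems $\mathcal S_1,\dots,\mathcal S_k$ with $k\le L+2$ and the following properties.*

1. *Each system has $p$ paths and congestion $O(\log N)$, in a multigraph obtained by replacing the edges of $G$ with parallel edges.*
2. *The paths of a system belong to distinct requests of one class. Each has profit at least $r$, where $kpr\ge LP/\tilde O(1)$.*
3. *Call an edge of $G$* free *for $\mathcal S_i$ if an earlier system uses it. Every solution of $\mathcal S_i$ gives a feasible UFP solution, even if its routes may use free edges without restriction.*

**Proof:** Start with an optimal fractional solution. Requests of profit below $r_{max}/2l$ contribute at most $r_{max}/2\le LP/2$. Among the others, keep the most valuable profit range $[r,2r)$, losing a factor $O(\log N)$. All requests of demand at most $u_{min}/l$ can be routed together. If they carry half of the remaining value we are done, and otherwise we discard them.

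The *scale* of a request is the integer $a$ with $2^{a-1}u_{min}<d_j\le 2^a u_{min}$. Keep the most valuable residue of $a$ modulo $\lceil\log l\rceil+1$. At most $L+2$ scales remain, and every demand exceeds the sum of all remaining demands of lower scales.

Let $\mu$ be the fractional number of requests left. If $\mu<16$, one request suffices. Otherwise let each request independently choose a path, or no path, with its fractional probabilities. By Chebyshev's inequality, at least $\mu/2$ paths are chosen with probability at least $3/4$.

For scale $a$, put $\delta=2^a u_{min}$ and replace $e$ by $w_e=\min\{l,\max\{1,\lfloor u(e)/\delta\rfloor\}\}$ parallel edges. The expected number of paths of this scale through $e$ is at most $4w_e$. By the Chernoff bound, with probability at least $3/4$ it is $O(w_e\log N)$ for all edges and scales. Spread these paths evenly over the parallel edges, and sort the paths of each scale by non-increasing demand.

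At another loss of $O(\log N)$, keep scales whose numbers of paths agree within a factor 2, and truncate them to a common number $p$. List them from highest to lowest.

For property 3, shorten all routes to simple paths. A free edge can hold the entire system. An edge with $w_e\ge2$ can hold any $w_e$ of its requests. Any other edge carries at most one request $j$, and lies on the path of some $j'\le j$. Its capacity is therefore at least $d_{j'}\ge d_j$. ■

## 3 Algorithms for General and Undirected Graphs

### 3.1 A Bound in Terms of Edges

Let $F(j,P)=r_j/\sum_{e\in P}(d_j/u(e))$. The procedure $Routine_1(\alpha,S)$ of [2] scans $S$ in non-increasing order of $r_j/d_j$. It accepts $j$ if some path $P$ has enough residual capacity and satisfies $F(j,P)>\alpha$.

> $EDGEROUTE$:
>
> 1. For each nonempty class $T_i$ and each $a=0,\dots,\lfloor\log l\rfloor$, run $Routine_1(2^a r_{max}/2m,\ T_i)$.
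> 2. Return the best solution found.

**Theorem 3.1** *Algorithm $EDGEROUTE$ is a strongly polynomial $O(\sqrt{mL})$ approximation for the extended UFP with $L\le n$, in directed or undirected graphs.*

**Proof:** There are $O(l\log l)$ calls, each consisting of shortest path computations. Let $A$ be the profit returned, and let $Q_j$ be the paths of an optimal solution. Since $r_{max}\le OPT\le l\,r_{max}$, one of the thresholds satisfies $OPT/4m\le\alpha\le OPT/2m$. We use this threshold for all classes at once. The optimal requests with $F(j,Q_j)\le\alpha$ have total profit at most
$$\alpha\sum_j\sum_{e\in Q_j}\frac{d_j}{u(e)}\le\alpha m\le OPT/2 .$$

Suppose the run on $T_i$ leaves $h$ edges at least a quarter full. Its profit is at least $\alpha h/4$, so $h\le4A/\alpha$. When this run rejects an optimal request with $F(j,Q_j)>\alpha$, some edge of $Q_j$ is already at least a quarter full [2, proof of Lemma 3.5]. In every prefix of the scan, these rejected requests thus have total demand at most $h$ times the largest capacity of such an edge. This is at most $4h$ times the demand accepted so far. By summation by parts [2, Lemma 2.1], their profit is at most $4hA$.

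Adding over the classes gives
$$OPT/2\le (L+2)\,A\,(1+64mA/OPT).$$
Hence $OPT/A=O(L+\sqrt{mL})$, and $L\le n\le 2m$. ■

### 3.2 Algorithm for Undirected Graphs

Consider an undirected ordered system of congestion $c$ whose union has a spanning forest with at most $\nu$ edges, where $\nu\ge1$. Put $x=\lfloor p/(4c\sqrt\nu)\rfloor$. If $x=0$, we return one path.

Otherwise we maintain a partition of the vertices into *clusters*, initially singletons. Each cluster has $x$ edge-disjoint spanning trees, numbered $1,\dots,x$. We also maintain a *pool* of edges between clusters.

> $TREEROUTE$: for $j=1,\dots,p$, until $x$ indices are accepted:
>
> 1. Examine one at a time the edges of $P_j$ that lie on no earlier path. If the edge joins two clusters, add it to the pool.
> 2. After each addition, while some $h\ge2$ clusters span exactly $x(h-1)$ pool edges, merge them and move these edges into the trees.
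> 3. Let $E_j$ be the edges of $P_j$ that now join different clusters. If $|E_j|\le\sqrt\nu$ and $E_j$ lies in the pool, accept $j$ and remove $E_j$ from the pool.

**Lemma 3.2** *This procedure finds a solution of size at least $p/(8c\sqrt\nu)$ in polynomial time.*

**Proof:** Any $h\ge2$ clusters always span at most $x(h-1)$ pool edges. Indeed, the inequality is strict before each addition, and contracting a set that attains equality preserves it. By Nash-Williams' forest theorem, the edges in step 2 split into $x$ trees spanning the $h$ clusters. We use the $a$th of them to join the trees numbered $a$. The sets and trees can be found by matroid partition [11].

The $a$th accepted index $j$ uses the edges $E_j$ and crosses clusters on their trees numbered $a$. These routes are edge-disjoint, and each uses only edges seen so far.

The trees and the pool together hold at most $x\nu$ edges, and step 3 removes at most $x\sqrt\nu$. So at most $2x\nu$ edges ever enter the pool. Every edge of $E_j$ has entered it, whence $\sum_j|E_j|\le2cx\nu$. Thus at most $2cx\sqrt\nu$ indices are rejected because $E_j$ is large, and at most $cx\sqrt\nu$ because an edge was removed. If fewer than $x$ were accepted, we would have $p<x+3cx\sqrt\nu\le p$. Finally, $\max\{1,x\}\ge p/(8c\sqrt\nu)$. ■

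**Theorem 3.3** *For the extended UFP in undirected graphs with $L\le n$, a randomized polynomial algorithm finds a single-class solution of expected profit $LP/\tilde O(\sqrt{nL})$.*

**Proof:** Apply Lemma 2.1. Add the systems to an empty graph in order, and let $\nu_i$ be the decrease in the number of components caused by $\mathcal S_i$. Some $i$ has $\nu_i\le n/k$. Contract the free edges of this system and shorten its walks to paths. Its union now has a spanning forest with at most $\nu_i$ edges. Lemma 3.2, with $\nu=\max\{1,n/k\}$, gives profit within a factor $\tilde O(k\sqrt\nu)=\tilde O(\sqrt{nL})$ of $kpr$. ■

## 4 Algorithms for Acyclic Graphs

In Sections 4.1 and 4.2 we fix an acyclic ordered system of size $N^{O(1)}$ and congestion $c=O(\log N)$. Let $g$ be a power of two dividing $p$. Divide the paths into *groups* of $g$ consecutive paths, and suppose that each group visits at most $\nu$ vertices. We will route a $1/\tilde O(g+\nu/g)$ fraction of the indices.

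Let $\Lambda$ be a sufficiently large power of $\log N$. We may assume $p\ge\Lambda$, since otherwise one path suffices.

### 4.1 Preparing the Tracks

A *block* is an index interval $\{a\beta+1,\dots,(a+1)\beta\}$, where $\beta\le g$ is a power of two. For each block $B$, form a multigraph $H_B$ containing one *copy* of an edge for each path of $B$ that uses it. An edge has at most $c$ copies in one block, and at most $\tau=c(1+\log g)$ copies altogether.

**Lemma 4.1** *In polynomial time, with probability at least $1/2$, one can find at least $p/200c$* candidate *paths among $P_1,\dots,P_p$, disjoint sets of* weak *and* private *copies, and at most $g$ directed paths in each $H_B$, called* tracks, *such that:*

1. *Each block has $\tilde O(\nu)$ weak copies.*
2. *An edge has at most one private copy, and none if it lies on a candidate.*
3. *Tracks use only weak and private copies, each at most once.*
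4. *If at least $\Lambda$ copies leave $v$ in $H_B$, then more than $c$ tracks of $B$ leave $v$.*

**Proof:** Ignoring directions, call a multigraph $X$ an *expander* if the second smallest eigenvalue of its Laplacian $\Delta_X$ is at least $\Lambda$. A cut of $X$ whose smaller side has $i$ vertices then has at least $\Lambda i/2$ edges.

*Decomposition.* We partition each $H_B$ into edge-disjoint expanders and $\tilde O(\nu)$ weak copies. Let $M$ be its number of copies, $\phi=1/(4\log 2M)$ and $\gamma=\phi^2/2$. If a current piece has a vertex of degree below $\Lambda/\gamma$, delete the vertex and declare its copies weak. Otherwise, if the normalized spectral gap of the piece is below $\gamma$, Cheeger's inequality supplies a cut of conductance at most $\phi$. Set the copies of this cut aside and split the piece.

The pieces that survive are expanders. Charging each cut to its side of smaller volume shows that at most half of the copies are set aside. We repeat the process on those. There are $O(\log M)$ passes, each creating at most $\nu\Lambda/\gamma$ weak copies. This proves property 1.

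*Candidates.* Make each path a candidate independently with probability $1/100c$. With high probability there are at least $p/200c$ candidates. Call a copy *covered* if its edge lies on a candidate. We claim that, with high probability, at most $1/8$ of every cut of every expander is covered.

Fix an expander $X$, and let $\Delta_j$ be the Laplacian of its copies of edges of $P_j$. These copies have maximum degree at most $2c$, so $\Delta_j\preceq(4c/\Lambda)\Delta_X$. Also $\sum_j\Delta_j\preceq c\,\Delta_X$.

We use the matrix Chernoff bound [14] in the following form. Consider a sum of independent positive semidefinite matrices of dimension $D$, each of norm at most $R$, whose expectation has norm at most $\mu$. For $\theta\ge\mu$, its norm exceeds $\theta$ with probability at most $D(e\mu/\theta)^{\theta/R}$. Normalize by $\Delta_X$ on the space orthogonal to the constants, and take $R=4c/\Lambda$, $\mu=1/100$ and $\theta=1/8$. With high probability,
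$$\sum_{j\text{ candidate}}\Delta_j\preceq\Delta_X/8 .$$
Evaluating both sides on indicator vectors proves the claim.

*Private copies.* Put $\pi=1/4\tau$ and $b=16/\pi$. Independently, each edge picks at most one of its copies, each with probability $\pi$. A copy is private if it is picked, uncovered and not weak. Property 2 follows.

In each expander we want to replace the all-ones flow by a flow on the private copies alone. It should have values in $[1,b]$ and the same net outflow at every vertex. For a vertex set $S$, let $z^+,z^-$ count the copies of the expander leaving and entering $S$. Let $y^+,y^-$ count the private ones among them. By Hoffman's circulation theorem [11], the flow exists if every $S$ satisfies
$$z^+-z^-\le b\,y^+-y^-. \tag{1}$$

Put $z=z^++z^-$. If $z^+\ge z/4$, then at least $z/8$ leaving copies are uncovered. Hence $y^+\ge\pi z/16$ except with probability $e^{-\Omega(\pi z)}$, and (1) follows. If $z^+<z/4$, then $y^-\le z^-/2$ except with probability $e^{-\Omega(z)}$, and (1) follows from $z^+\le z^-/2$. There are at most $2\nu^i$ sets whose cut has a smaller side of size $i$, and they have $z\ge\Lambda i/2$. By a union bound, with high probability (1) holds everywhere.

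*Tracks.* Combine these flows with value 1 on the weak copies. We obtain a flow $f$ of value at most $g$ from the first vertices of the paths of $B$ to their last vertices.

Suppose $z\ge\Lambda$ copies leave $v$. A candidate covers at most $c$ of them, and at most $z/100$ are covered in expectation. By the Chernoff bound, with high probability at least half are uncovered, and at least $\pi z/4$ of those are picked. Each such copy is weak or private. So the outflow of $v$ is at least $\pi\Lambda/4\ge(c+1)b$.

By flow integrality, we can replace $f/b$ by an integral flow, rounding up or down its value on each copy, the outflow of each vertex, and its total value. Since $H_B$ is acyclic, the result decomposes into at most $g$ paths. These are the tracks, and they satisfy properties 3 and 4. ■

### 4.2 Algorithm for One Ordered System

The paths before $P_i$ in its group split canonically into at most $\log g$ blocks, the *predecessor blocks* of $i$. A block of size $\beta$ is a predecessor block of at most $\beta$ indices.

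Let $e$ be an edge of $P_i$ with tail $v$. We call $e$ *protected for $i$* if some track of a predecessor block leaves $v$ by an edge other than $e$ and later meets $P_i$. In that case, fix one such track. Otherwise $e$ is *exposed for $i$*.

A *conflict* consists of two candidates $P_i,P_j$ with $i<j$ and a common edge $e$ that is protected for $i$. Its *detour* follows the fixed track from the tail of $e$ to the next vertex of $P_i\cup P_j$. The detour has no edge in common with $P_i$ or $P_j$. Both indices may use it, because its edges come from earlier paths.

The following sets of candidates are *bad*:

- **(a)** two in the same group, or two that share an edge exposed for the earlier one;
- **(b)** three that share an edge;
- **(c)** the two of a conflict, together with a third that uses an edge of its detour;
- **(d)** those of two conflicts with different pairs of candidates, if the detours share an edge and at least one of them uses a weak copy of it.

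The algorithm has a parameter $q\le1/g$.

> $DETOURROUTE$:
>
> 1. Find candidates and tracks by Lemma 4.1.
> 2. Select each candidate independently with probability $q$. Then discard all members of every bad set that was entirely selected.
> 3. Start each remaining index on its own path, and visit the vertices in topological order.
> 4. Whenever two indices are at the current vertex on their own paths and are about to use the same edge, take the detour of this conflict. It ends on the path of at least one of them. That index follows the detour and then resumes its own path.

**Theorem 4.2** *For an acyclic ordered system as above, $DETOURROUTE$ with a suitable $q$ finds a solution of expected size $p/\tilde O(g+\nu/g)$ in polynomial time.*

**Proof:** By (a) and (b), step 4 is well defined. We first show that no edge is used by two routes.

They cannot both use it as part of their own paths, since step 4 would have diverted one. Suppose one uses it on a detour and the other on its own path. The latter index does not belong to that conflict, which contradicts (c).

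It remains to consider two detours. If they belong to the same pair, the later one starts when both indices are on their own paths. It therefore starts at or after the end of the earlier one, and they share no edge. If they belong to different pairs, then by (d) both use the unique private copy of the edge, and so they follow the same track. The earlier indices of the two conflicts lie in the group of this track, so by (a) they are the same index $i$. Both detours start at the last vertex of $P_i$ on the track before the shared edge. The two conflicts thus occur on the same edge of $P_i$, contradicting (b).

We now count the bad sets, beginning with the exposed edges.

**Lemma 4.3** *There are $\tilde O(p(g+\nu/g))$ pairs $(i,e)$ with $e$ exposed for $i$.*

**Proof:** Let $v$ be the tail of $e$. Suppose some predecessor block has at least $\Lambda$ copies leaving $v$. Then more than $c$ of its tracks leave $v$, and one of them avoids $e$. Since $e$ is exposed, $v$ is the last vertex of this track on $P_i$. This happens at most $g\log g$ times for each $i$.

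Otherwise, at most $\Lambda\log g$ earlier paths of the group leave $v$. This happens at most $1+\Lambda\log g$ times for each group and vertex. There are $p/g$ groups, each with at most $\nu$ vertices. ■

So there are $\tilde O(p(g+\nu/g))$ bad sets of type (a). Every path has at most $\nu$ edges, so there are at most $c^2p\nu$ of type (b). For the other types we use the following observation.

> $(*)$ Given a copy and a path $P$, at most $c$ conflicts involve $P$ and have a detour using that copy.

Indeed, the copy determines the track. The detour must start at the last vertex of $P$ on the track before the copy, and this determines the edge of the conflict. The observation holds whether $P$ is the earlier or the later path of the conflict.

By $(*)$, a copy in a block of size $\beta$ lies on at most $c\beta$ detours. There are $p/\beta$ such blocks, each with $\tilde O(\nu)$ weak copies. Summing over $\beta$, there are $\tilde O(p\nu)$ ways to choose a conflict and a weak copy on its detour.

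Each such choice gives at most $c$ sets of type (c). For type (d), the second detour uses one of at most $\tau$ copies of the edge. This leaves at most $\tau cg$ possible second conflicts. By $(*)$, at most $2\tau c$ of them share a candidate with the first. Types (c) and (d) therefore contribute $\tilde O(p\nu)$ triples and $\tilde O(p\nu g)$ quadruples.

Since $q\le1/g$, the expected number of discarded candidates is at most
$$\tilde O(p)\cdot\big((g+\nu/g)q^2+\nu q^3+\nu gq^4\big)=\tilde O\big(p(g+\nu/g)q^2\big).$$
The expected number selected is at least $pq/200c$. For a suitable $q=1/\tilde O(g+\nu/g)$, the expected number discarded is at most half of this. All bad sets have at most four members, so they can be listed in polynomial time. ■

Taking $\nu=n$ and $g\approx\sqrt n$ already gives the ratio $\tilde O(\sqrt n\,L)$. We next use the free edges to reduce $\nu$.

### 4.3 An Incidence Bound

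A *chain* is an increasing sequence in $\{1,\dots,n\}$. Its *links* are the directed edges between consecutive elements.

**Lemma 4.4** *Let $\mathcal C_1,\dots,\mathcal C_k$ be families, each consisting of at most $g$ pairwise disjoint chains. Suppose no two elements of a chain are joined by a directed path of links from earlier families. Then the total size of the chains is $O((n\sqrt k+g^2k)\log^2n)$.*

**Proof:** By the hypothesis, all links are distinct. Fix a power of two $\sigma$, and consider only links $(v,w)$ with $\sigma\le w-v<2\sigma$. Those with $a\sigma\le v<(a+1)\sigma$ form a simple bipartite graph $B_a$, whose heads lie in $[(a+1)\sigma,(a+3)\sigma)$. These graphs have at most $3n$ vertices in total. In each $B_a$, a chain has at most one link and a family forms a matching.

Put $h=\lceil\sqrt k\rceil$. We maintain a partition of the vertices of each $B_a$, initially trivial. In rounds $i=k,k-1,\dots,1$, we repeatedly split a part into nonempty sets $U',U''$ whenever fewer than $h\min\{|U'|,|U''|\}$ links of $\mathcal C_1,\dots,\mathcal C_{i-1}$ join them. A link of $\mathcal C_i$ is *good* if its ends lie in one part at the end of round $i$.

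A split in round $i$ separates at most $(h+1)\min\{|U'|,|U''|\}$ links of $\mathcal C_1,\dots,\mathcal C_i$. Each vertex is on the smaller side $O(\log n)$ times. Hence all but $O(hn\log n)$ links are good.

Let $(v,w)$ be a good link of a chain $C\in\mathcal C_i$, lying in the part $U$ of $B_a$ at the end of round $i$. Let $S$ be the set reachable by earlier links from the elements of $C$ up to and including $v$. Then $v\in S$, $w\notin S$, and no earlier link leaves $S$.

Since $U$ cannot be split, both $v$ and $w$ have at least $h$ neighbors in $U$ through earlier links. Those of $v$ lie in $S$, and those of $w$ lie outside it. So $S$ divides $U$ into two sets of size at least $h$, which are joined by at least $h^2$ earlier links. Thus at least $h^2$ earlier chains enter $S$ by a link of $B_a$. Charge $(v,w)$ to each of them.

A charged chain stays in $S$ afterwards. A later good link of $C$ has a larger index $a$ and a set containing $S$, so it cannot charge the same chain. Therefore $C$ has at most $gk/h^2\le g$ good links, and there are at most $g^2k$ in all. Summing over $\sigma$ and adding one element per chain completes the proof. ■

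### 4.4 A Combined Algorithm

> $DAGROUTE$:
>
> 1. Apply Lemma 2.1. Let $g$ be the largest power of two not exceeding $n^{1/2}k^{-1/4}$. If $p<g$, return one request. Otherwise drop fewer than half of the paths of each system so that $g$ divides $p$.
> 2. While some path has a subpath that contains a non-free edge and whose ends are joined by a free path, substitute the free path.
> 3. Replace each maximal free subpath by a new edge of its own.
> 4. Choose the system in which the maximum number of vertices visited by a group is smallest. Run $DETOURROUTE$ on it.

**Theorem 4.5** *For the extended UFP in acyclic graphs with $L\le n$, algorithm $DAGROUTE$ runs in randomized polynomial time and finds a single-class solution of expected profit $LP/\tilde O(\sqrt n\,L^{3/4})$.*

**Proof:** Each substitution reduces the number of non-free edges on a path, so step 2 ends in polynomial time. After step 3, each system is acyclic and has congestion $O(\log N)$. Its solutions are feasible by property 3 of Lemma 2.1.

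From each system take the group that visits the most vertices. Apart from at most $2g$ terminals, these vertices are tails or heads of non-free edges. Assign each tail to one path of the group that leaves it by a non-free edge. In topological order, the tails assigned to one path form a chain. This gives at most $g$ disjoint chains per system.

Each link is realized by a path that is free for all later systems. By step 2, no free path joins two elements of one chain. So Lemma 4.4 applies to the tails, and in the same way to the heads.

Since $n\sqrt k=O(g^2k)$, the $k$ groups visit $\tilde O(g^2k)$ vertices in total, counted once per group. The system chosen in step 4 therefore has $\nu=\tilde O(g^2)$. Theorem 4.2 routes $p/\tilde O(g)$ of its requests in expectation. A single request achieves the same when $p<g$. Relative to $kpr$, the loss is $\tilde O(kg)=\tilde O(\sqrt n\,L^{3/4})$. ■

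## 5 Lower Bounds

We show that the exponent in Theorem 4.5 cannot be improved by any algorithm that serves one class. In particular, Theorem 3.3 is false for acyclic graphs.

**Theorem 5.1** *For all positive integers $g,h$ with $h\le g^2$, there is an acyclic instance with unit profits, $n=\Theta(g^2h)$, $L=\Theta(h^2)$ and $L\le n$, in which every single-class solution has profit at most 1 and*
$$LP\ge gh^2/2=\Omega(\sqrt n\,L^{3/4}).$$

**Proof:** For $1\le j\le g$ and $0\le x\le4g$, let
$$y_j(x)=\max\{g-j,\ \lfloor x/2\rfloor-g+j\}\in[0,2g].$$
At each step, $y_j$ stays level or rises by 1. For $i<j$, the function $y_j$ rises whenever $y_i$ does, and the two agree exactly when $\lfloor x/2\rfloor=2g-i-j$. No three of these functions agree at a point.

There is a request $(a,b,j)$ for all $0\le a,b<h$ and $1\le j\le g$. Its *canonical path* visits the points
$$\big(x,\ 2ax+(2g+1)b+y_j(x)\big),\qquad x=0,\dots,4g,$$
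and its terminals are the ends of this path. Its demand is $4^{-(ah+b)}(2-j/g)$, so demands strictly decrease in lexicographic order. The graph is the union of the canonical paths. The capacity of an edge is the largest demand whose canonical path uses it.

All points lie in a box of size $O(g)\times O(gh)$, and the paths with $a=0$ visit at least $2g^2h$ of them. Hence $n=\Theta(g^2h)$. Also $L=\Theta(h^2)$ and $L\le2h^2\le n$.

The slope of an edge determines $a$, and its position then determines $b$. So every edge lies on at most two canonical paths, and routing half of every request is feasible. This gives the bound on $LP$.

We claim that request $(a,b,j)$ can use only its canonical path. The edges available to it lie on its own path or on lexicographically earlier ones. Define the *level* of a point $(x,y)$ to be $y-2ax$, and divide the levels into strips of $2g+1$ consecutive values, with strip 0 starting at level 0. An edge of a request with a smaller first coordinate lowers the level. An edge of a request $(a,b',j')$ stays inside strip $b'$. A route can therefore never move to a higher strip. It starts and ends in strip $b$, so it remains there.

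Within strip $b$, the route can rise only on edges of requests $(a,b,i)$ with $i\le j$. Thus it rises by at most 1 per step, and only at steps where $y_j$ rises. To reach its sink, it must rise at all those steps and never descend. This proves the claim.

Any two requests with the same $(a,b)$ share an edge that cannot hold both. Requests with different $(a,b)$ have demands more than a factor 2 apart. Since $T_1$ is empty, they lie in different classes. ■

The case $h=1$ also gives a short proof that the factor $\sqrt n$ is essentially necessary for every polynomial algorithm. For the related hardness of disjoint paths in acyclic graphs, see [5].

**Theorem 5.2** *For every $\epsilon>0$, it is NP-hard to approximate the extended UFP in acyclic graphs within $n^{1/2-\epsilon}$, even with unit profits and $d_{max}<2u_{min}$.*

**Proof:** Given a graph $\Gamma$ on $\{1,\dots,g\}$, take the instance above with $h=1$. For each nonadjacent pair, raise the capacity of its unique common edge to the sum of the two demands. These edges do not rise, so the canonical paths remain the only routes. The feasible sets of requests are now exactly the independent sets of $\Gamma$. Since $n=O(g^2)$, the theorem follows from the NP-hardness of approximating independent set within $g^{1-\epsilon}$ [15]. ■

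## 6 Conclusion

When $d_{max}/u_{min}$ is polynomial, the $\sqrt n$ approximation for undirected and acyclic graphs survives the removal of the no-bottleneck assumption, up to logarithmic factors. For larger demands, serving one class is nearly optimal in undirected graphs. In acyclic graphs its worst-case loss against the fractional optimum is $\tilde\Theta(\sqrt n\,L^{3/4})$. We do not know whether serving several classes together achieves $\tilde O(\sqrt{nL})$ in acyclic graphs, or whether our bounds in terms of $n$ extend to directed graphs with cycles.
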